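# Tight Conditional Inapproximability of Delay Constrained Multiflow Transmission in Cooperative Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum-energy delivery of $r$ unicast messages by a deadline, in an $n$-node network of memoryless energy-accumulating relays with arbitrary gains and no power caps. Baghaie, Hochbaum and Krishnamachari showed that the problem is $o(n^{1/7-\epsilon})$ inapproximable. We determine how far an efficient algorithm must stretch the deadline. For every fixed $\epsilon>0$, polynomial time suffices to stay within the optimal energy with stretch $\lceil\epsilon r\rceil$. Unless FPT = W[1], no stretch $o(r)$ is achievable, even with exponentially more energy. Under the Strong Exponential Time Hypothesis, for fixed $r$ and stretch $1\le\beta<r$, the best exponent of the running time, in the number of nodes and usable links, is exactly $\lceil r/\lfloor\beta\rfloor\rceil$. These lower bounds allow non-reciprocal gains, and we also prove versions for reciprocal gains. The algorithms rest on a proof that some optimal solution sends every flow along a simple path.

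## I. Introduction

A radio transmission reaches many nodes at once, so several relays can learn a packet and later forward it together. A receiver that adds up their signal powers is said to perform energy accumulation. When several flows share the network, a signal that helps one of them interferes with the others. Routes, time slots and powers then have to be chosen jointly.

We focus on the formulation of Baghaie, Hochbaum and Krishnamachari [1], called MCUE (multiflow cooperative unicast with energy accumulation). It asks for the least energy that delivers $r$ messages within $T$ slots. Energy can be traded against delay [2], so we measure an algorithm on both. An *$(\alpha,\beta)$-approximation* uses at most $\beta T$ slots, and at most $\alpha$ times the optimal energy for deadline $T$. We call $\beta$ the *stretch*.

The main theorem of [1] is that MCUE is $o(n^{1/7-\epsilon})$ inapproximable unless P = NP. Its proof encodes graph coloring, with one flow per vertex, in the least feasible deadline of a one-hop network. For one-hop scheduling with arbitrary gains, the factor rises to $n^{1-\epsilon}$ [3] by the coloring results of [4], [5]. Under a stronger assumption, coloring is hard to approximate within $n/2^{(\log n)^{3/4+\epsilon}}$ [6]. This approach cannot reach a linear threshold, since coloring has an $o(n)$-approximation [7]. Linear thresholds in a parameter are known for clique [8] and disjoint shortest paths [9] under Gap-ETH, a hypothesis that already assumes an approximation gap.

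The contributions of this paper are as follows.

1. **A tight threshold.** Unless FPT = W[1], there is no $(2^{n^a},o(r))$-approximation for any constant $a$, even in time $F(r)$ times a polynomial (Theorem IV.1). A $(1,\lceil\epsilon r\rceil)$-approximation takes polynomial time for every fixed $\epsilon>0$ (Theorem V.2). The lower bound holds for non-reciprocal gains at any fixed decoding threshold. It holds for reciprocal gains if the threshold is part of the input, or if $\alpha=1$.
2. **The exact cost of every stretch.** Fix $r$ and $1\le\beta<r$, and allow non-reciprocal gains. Under the Strong Exponential Time Hypothesis (SETH), the optimal exponent of the running time, in the number of nodes and usable links, is $\lceil r/\lfloor\beta\rfloor\rceil$. It is the same for every energy factor from $1$ to $2^{n^{o(1)}}$ (Theorems V.1 and V.2).
3. **Simple paths are optimal for every $r$** (Theorem III.1). This was proved for one flow in [1], where it was also claimed to fail for more than two. Without power caps that claim is incorrect.
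4. **Unlimited energy.** For reciprocal $0/1$ gains and any fixed threshold $\theta\ge1$, stretch $n^{1-\epsilon}$ is NP-hard, and Gap-ETH rules out stretch $o(r)$ (Section VI). These two complements adapt known reductions to networks with relaying.

The lower bounds in items 1 and 2 use no earlier inapproximability result. They turn communication protocols into optimization instances, following Abboud, Rubinstein and Williams [10] and Karthik, Laekhanukit and Manurangsi [11]. That method makes one group of players disagree, whereas a linear gap requires *every* small group of flows to disagree. We achieve this by giving the flows erasure-coded shares of a solution, as in Rabin's information dispersal [12], and testing all small groups at once.

Section II states the model, and Section III treats a bounded number of flows. Section IV proves the main theorem. Section V gives the matching bounds on running time, Section VI treats unlimited energy, and Section VII concludes.

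## II. Problem Formulation

An instance $I$ has $n$ nodes, gains $h_{uv}\in[0,1]$ from $u$ to $v$, noise $N>0$, a threshold $\theta>0$, pairs $(s_k,d_k)$ for $k=1,\dots,r$, and a deadline $T$. All numbers are rationals of at most $b$ bits, where $b\ge\log n$. The gains are *reciprocal* if $h_{uv}=h_{vu}$ for all $u,v$.

Initially only $s_k$ holds message $k$. In each slot a node is idle, transmits one message that it holds, or decodes one message. Suppose the nodes in $X_k$ transmit message $k$, and node $u$ uses power $p_u\ge0$. Node $v$ can decode message $k$ in that slot if

$$\sum_{u\in X_k}h_{uv}p_u-\theta\sum_{k'\ne k}\ \sum_{u\in X_{k'}}h_{uv}p_u\ \ge\ \theta N. \tag{1}$$

Decoded messages are kept, and undecoded signals are discarded. Powers are not capped: we read the large constant in the integer program of [1] as a modeling device.

A *schedule* delivers every message to its destination. Its *energy* is the sum of all powers over all slots. OPT is the least energy of a schedule with at most $T$ slots, and the instance is *feasible* if such a schedule exists.

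On every feasible instance, an $(\alpha,\beta)$-approximation returns a schedule with at most $\beta T$ slots and energy at most $\alpha\cdot\mathrm{OPT}$, and reports that energy. We write $\alpha=\infty$ when energy is unrestricted.

A link $(u,v)$ is *usable* if, for some $k$, it lies on a walk from $s_k$ to $d_k$ whose gains are all positive. Let $m\le n^2$ be the number of nodes plus the number of usable links.

## III. Special Case of a Bounded Number of Flows

In a *path schedule*, each message follows a simple path from its source to its destination, making at most one hop per slot. Nothing else is transmitted.

**Theorem III.1.** *For any number of flows, every schedule can be replaced by a path schedule with no more slots and no more energy.*

*Proof.* We work backward from the last slot. For each $t$ we choose nodes $v_1^t,\dots,v_r^t$ such that $v_k^t$ holds message $k$ after slot $t$ of the given schedule. For the last slot we take the destinations.

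Given the nodes $v_k^t$, let $A$ be the set of flows $k$ for which $v_k^t$ first obtains message $k$ in slot $t$. Consider the linear program whose variables are the nonnegative powers of the transmitters of slot $t$, each keeping its message. It minimizes their sum subject to (1) for message $k$ at $v_k^t$, for all $k\in A$.

The given powers are feasible for this program. It has $|A|$ constraints besides nonnegativity, so an optimal basic solution has at most $|A|$ positive powers. Since $\theta N>0$, each flow in $A$ needs at least one. Hence each flow in $A$ has exactly one transmitter, and the other flows have none.

Use these powers in slot $t$. Let $v_k^{t-1}$ be the transmitter of flow $k$ if $k\in A$, and let $v_k^{t-1}=v_k^t$ otherwise. In both cases $v_k^{t-1}$ holds message $k$ after slot $t-1$ of the given schedule.

At the end $v_k^0=s_k$, so the hops of flow $k$ lead from $s_k$ to $d_k$. Every active node keeps its original role in each slot, so the new schedule is valid. No slot costs more than before. Finally, a hop enters a node only in the slot in which that node originally first obtained the message, so the paths are simple. ∎

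The counting step is the classical argument for Leontief substitution systems [13]. In the three-flow example of [1], the last slot has three constraints and four powers, so one of the two cooperating relays can be silenced.

**Theorem III.2.** *MCUE can be solved exactly in time $(n^2+m^r)\,\mathrm{poly}(r,T,b)$.*

*Proof.* Find the usable links by graph search. A *configuration* lists one node per flow. A *move* assigns to each flow either a node at which it waits or a usable link that it crosses. There are at most $m^r$ moves, and each determines the configurations before and after it.

The cost of a move is the least total power that satisfies (1) on its links, which is a linear program in at most $r$ variables. The cost is infinite if this program is infeasible or if two of the links share an endpoint. By Theorem III.1, OPT is the least cost of $T$ consecutive moves from $(s_1,\dots,s_r)$ to $(d_1,\dots,d_r)$. Dynamic programming finds it by scanning all moves once per slot. ∎

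A path schedule has fewer than $rn$ non-idle slots, so $T$ may be replaced by $\min\{T,rn\}$. The algorithm is therefore polynomial for every fixed $r$.

## IV. Inapproximability Results

We treat three settings together. In each of them $N=1$.

- **(A)** The threshold $\theta>0$ is any fixed rational, and gains need not be reciprocal.
- **(B)** Gains are reciprocal, and $\theta$ is part of the input.
- **(C)** Gains are reciprocal, $\theta>0$ is any fixed rational, and $\alpha=1$.

We begin with a combinatorial sub-problem. A *lane* is a two-terminal graph with a symbol on each edge, built from single edges by series and parallel composition. A simple path between its terminals crosses series parts in order, and stays in one branch of each parallel part that it enters. The path *reads* the symbols on its edges.

A *lane system of depth $D$* consists of $r$ disjoint lanes in which all such paths have $D$ edges. Its *size* $\Lambda$ is its total number of edges. The system is

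- *unanimous* if one can choose a path in each lane so that all read the same sequence;
- *$\rho$-scattered* if every choice of one path per lane reads at least $\rho D$ distinct symbols in total.

**Lemma IV.1.** *Take a lane system, integers $\ell\ge r$ and $\alpha\ge1$, and one of the settings (A)–(C). There is a feasible instance with $\Lambda\le n\le(\ell+3)\Lambda$, $T=(\ell+2)D$ and $b=O(\log(\alpha n))$, and a number $E$, such that:*

1. *if the system is unanimous, then $\mathrm{OPT}\le E$;*
2. *if it is $\rho$-scattered, then every schedule of energy at most $\alpha E$ has at least $\rho\ell D$ slots.*

*The number $n$ does not depend on $\alpha$. In setting (A), $m=O(n)$.*

*Proof.* Let $s_k$ and $d_k$ be the terminals of lane $k$. Replace each edge by a chain of $\ell+2$ links, and tag the $\ell+1$ inner nodes of the chain with the symbol of the edge. Two nodes *clash* if they lie in different lanes and are tagged with different symbols.

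Put $K=\alpha rT+1$. Chain links have gain $g$, and each pair $s_k,d_k$ has a direct link of gain $g/K$, all in both directions. The rest depends on the setting.

- In (A), $g=\min\{1,\theta/K\}$. A clashing pair has gain $gK/\theta$ from the lower-numbered lane to the higher-numbered one.
- In (B), $g=1$ and $\theta=K^2$. A clashing pair has gain $1/K=gK/\theta$ in both directions.
- In (C), $g=1$. A clashing pair has gain $1/K$ in both directions.

All other gains are zero. Since $T\ge r$, using the direct links one at a time is feasible. In (A), a walk that leaves a lane cannot return to it. Links between lanes are then not usable, and $m=O(n)$.

Let $p_0=\theta/g$ and $E=rTp_0$, so that $\alpha E<Kp_0$.

Suppose the system is unanimous. Let all flows follow the common sequence in lockstep, at power $p_0$. In each slot they are all on chains with the same symbol, so no sender clashes with a receiver. This takes $T$ slots and energy $E$.

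Now consider a schedule of energy at most $\alpha E$. By Theorem III.1 we may assume it is a path schedule. It uses no direct link, since that requires power at least $Kp_0$. It uses no link between lanes, since these are not usable in (A) and require power at least $Kp_0$ in (B) and (C). Thus each flow follows a path of its own lane, making $T$ hops of power at least $p_0$ each.

Call a hop a *$\sigma$-hop* if both of its ends are tagged $\sigma$. Suppose one slot contains a $\sigma$-hop of flow $k$ and a $\sigma'$-hop of flow $k'>k$, with $\sigma\ne\sigma'$. Let $p'$ be the power of the second hop. In (A) and (B), inequality (1) gives

$$gp'\ge\theta\cdot(gK/\theta)\,p_0,$$

so $p'\ge Kp_0>\alpha E$. In (C) it gives $p'>p_0$, so the total energy exceeds $rTp_0=\alpha E$. Both are contradictions.

A single flow makes at most one hop per slot. Hence each slot contains $\sigma$-hops for at most one symbol $\sigma$. Every symbol that is read requires $\ell$ such hops in different slots, which proves the second claim. ∎

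Consequently, if

$$\beta(\ell+2)<\rho\ell, \tag{2}$$

then an $(\alpha,\beta)$-approximation distinguishes unanimous systems from $\rho$-scattered ones. It reports energy at most $\alpha E$ in the first case, and more than $\alpha E$ in the second.

**Lemma IV.2.** *Given a graph $G$ on $\nu$ vertices and integers $r\ge c\ge2$, one can build a lane system with $r$ lanes in time $F_0(r)\nu^{O(1)}$, for a computable $F_0$. The system is unanimous if $G$ has a $c$-clique, and is $r/(2c^3)$-scattered otherwise.*

*Proof.* We may assume that $G$ has an edge. Let $R=\binom rc$, and let $q$ be the least prime above $\max\{r,R^2\}$. Identify the vertices with distinct vectors of $W=\mathbb F_q^{\lceil\log_q\nu\rceil}$. Put $Q=|W|\le q\nu$.

For a tuple $x=(x_1,\dots,x_c)\in W^c$, its $k$th *share* is $\sum_j k^{j-1}x_j$. Its *fingerprint* under $\lambda\in W$ is

$$\lambda(x)=(\langle\lambda,x_1\rangle,\dots,\langle\lambda,x_c\rangle)\in\mathbb F_q^c.$$

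For $y\in W$, say that $f\in\mathbb F_q^c$ *fits* $(k,y,\lambda)$ if $\sum_jk^{j-1}f_j=\langle\lambda,y\rangle$.

Let $y_1,\dots,y_r\in W$ be arbitrary, and let $S$ be a set of $c$ lanes. Vandermonde matrices are invertible, so exactly one tuple $x^S$ has $k$th share $y_k$ for all $k\in S$. For the same reason,

$$f\text{ fits }(k,y_k,\lambda)\text{ for all }k\in S\iff f=\lambda(x^S). \tag{3}$$

*Construction.* Lane $k$ is given by the following nested rules. Here "choose" means parallel composition, and "for each" means series composition in a fixed order.

1. Choose $y\in W$.
2. For each $\lambda\in W$, choose $f$ that fits $(k,y,\lambda)$.
3. Within that branch, for each pair $1\le i<j\le c$, choose an ordered pair $(u,v)$ of adjacent vertices.
4. Within that branch, for each $\kappa\in W$, choose one edge. One option carries a private symbol, determined by $k$ and the *position* $(\lambda,i,j,\kappa)$. The other options carry the symbols $(\lambda,i,j,\kappa;f,u,v,f')$, where $f'$ fits $(k,y,\kappa)$ and satisfies $f'_i=\langle\kappa,u\rangle$ and $f'_j=\langle\kappa,v\rangle$.

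The depth is $D=\binom c2Q^2$. The size is at most $rc^2q^c(q^c+1)Q^3\nu^2$, which gives the time bound.

*If $G$ has a $c$-clique*, let $x$ list its vertices. Lane $k$ chooses the $k$th share of $x$, and then always $f=\lambda(x)$, $(u,v)=(x_i,x_j)$ and $f'=\kappa(x)$. All lanes read the same sequence.

*If $G$ has no $c$-clique*, fix one path per lane, with first choices $y_1,\dots,y_r$. Each tuple $x^S$ has a *bad pair* $i<j$, meaning that $x_i^S$ and $x_j^S$ are not two adjacent vertices. Call a symbol *rare* if fewer than $c$ of the paths read it.

Two distinct tuples have equal fingerprints for at most a $1/q$ fraction of all $\lambda$. Since $q>R^2$, at least $Q/2$ values of $\lambda$ give distinct fingerprints to all the distinct tuples among the $x^S$.

Fix such a $\lambda$ and a lane $k$, and let $f$ be its choice in rule 2. At most one tuple $x$ among the $x^S$ has $\lambda(x)=f$. Let $(i,j)$ be a bad pair of $x$, or any pair if no such $x$ exists. Let $(u,v)$ be the choice of lane $k$ in rule 3 for $(\lambda,i,j)$. None of these objects depends on $\kappa$.

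Suppose that the symbol of lane $k$ at position $(\lambda,i,j,\kappa)$ is not rare. Then it is not private, and some set $S$ of $c$ lanes reads it. By (3), $f=\lambda(x^S)$, so $x$ exists and $x^S=x$. By (3) again, $f'=\kappa(x)$. Rule 4 now gives

$$\langle\kappa,x_i-u\rangle=\langle\kappa,x_j-v\rangle=0.$$

As $(i,j)$ is bad, $(x_i,x_j)\ne(u,v)$. So these equations hold for at most $Q/q\le Q/2$ values of $\kappa$.

Each lane therefore reads rare symbols at $Q^2/4$ or more positions. Symbols at different positions differ, and a rare symbol is read by fewer than $c$ lanes. The number of distinct symbols is thus at least

$$\frac{rQ^2}{4c}\ge\frac{rD}{2c^3}.\qquad∎$$

The main theorem follows from the two lemmas.

**Theorem IV.1.** *Assume FPT ≠ W[1]. Let $F$ and $\beta$ be computable functions with $\beta(r)=o(r)$, and let $a$ be a positive integer. In settings (A) and (B), MCUE has no $(2^{n^a},\beta(r))$-approximation that runs in time $F(r)|I|^{O(1)}$. In setting (C), it has no $(1,\beta(r))$-approximation with that running time. This holds even when $T\ge r$ and every source has a direct link to its destination.*

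*Proof.* Deciding whether $G$ has a $c$-clique is W[1]-hard with parameter $c$ [14]. Given $c\ge2$, find the least $r\ge c$ with $\beta(r)<r/(4c^3)$. Apply Lemma IV.2, and then Lemma IV.1 with $\ell=r$ and the stated energy factor.

Since $\ell/(\ell+2)\ge1/2$, inequality (2) holds with $\rho=r/(2c^3)$. The approximation therefore decides whether $G$ has a $c$-clique. The numbers in the instance have $O(n^a)$ bits, and $r$ depends only on $c$. The total time is a computable function of $c$ times $\nu^{O(1)}$, so FPT = W[1]. ∎

## V. Performance Bounds

We now determine the running time that a given stretch requires. Throughout this section, $1\le\beta<r$ and

$$c=\big\lceil r/\lfloor\beta\rfloor\big\rceil\ \ge 2.$$

### A. A Lower Bound

SETH states that for every $\eta>0$ there is a $w$ such that $w$-SAT on $\nu$ variables cannot be solved in time $O(2^{(1-\eta)\nu})$.

We use the sparsification lemma [15]. For fixed $w$ and $\eta>0$, it writes a $w$-CNF formula as a disjunction of at most $2^{\eta\nu}$ formulas in $w$-CNF on the same variables, each with $O(\nu)$ clauses. It takes time $2^{\eta\nu}\nu^{O(1)}$.

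The polynomial test in the next proof is the set disjointness protocol of Aaronson and Wigderson [16], in a multiparty form as in [11].

**Lemma V.1.** *Fix $r\ge c\ge2$, $w$ and $\delta>0$. From a $w$-CNF formula $\varphi$ with $\nu$ variables and $O(\nu)$ clauses, one can build a system of $r$ lanes with depth $O(\sqrt\nu)$, whose size and construction time are $2^{\nu/c+o(\nu)}$. It is unanimous if $\varphi$ is satisfiable, and is $(1-\delta)\lceil r/(c-1)\rceil$-scattered otherwise.*

*Proof.* *Shares.* Fix $e$ with $2^e\ge r$, and distinct points $\xi_1,\dots,\xi_r\in\mathbb F_{2^e}$. After adding $O(1)$ dummy variables, split the variables into blocks of $ce$ bits. Read the value of a block as a polynomial over $\mathbb F_{2^e}$ of degree less than $c$.

The $k$th share of an assignment lists the values of these polynomials at $\xi_k$. There are $2^{\nu/c}$ possible shares. Given arbitrary shares $y_1,\dots,y_r$ and a set $S$ of $c$ lanes, exactly one assignment $x^S$ has $k$th share $y_k$ for all $k\in S$.

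*Violations.* A *violation* is a clause together with values that falsify it for all the blocks it touches. There are $O(\nu)$ violations. A pair $(k,y)$ *matches* a violation if, in each of these blocks, the entry of $y$ equals the value of the specified polynomial at $\xi_k$. By interpolation, $x^S$ satisfies $\varphi$ exactly when no violation is matched by all the pairs $(k,y_k)$ with $k\in S$.

*Polynomials.* Place the violations in a $B\times B$ array with $B=O(\sqrt\nu)$. Empty cells are matched by nothing. Choose a prime $q=O(B)$ larger than both $B$ and $\binom rc cB/\delta$.

Let $A_j^{k,y}\in\mathbb F_q[Z]$ be the polynomial of degree less than $B$ whose value at $i\in\{1,\dots,B\}$ is $1$ if $(k,y)$ matches cell $(i,j)$, and $0$ otherwise. Put

$$\Phi_S(Z)=\sum_{j=1}^B\ \prod_{k\in S}A_j^{k,y_k}(Z).$$

This polynomial has degree less than $cB$. Its value at $i$ counts the cells of row $i$ matched by all of $S$, and this count is less than $q$. Hence

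$$x^S\text{ satisfies }\varphi\iff\Phi_S\text{ vanishes on }\{1,\dots,B\}. \tag{4}$$

A *certificate* $\Psi$ assigns to every $c$-set $S$ a polynomial $\Psi_S\in\mathbb F_q[Z]$ of degree less than $cB$ that vanishes on $\{1,\dots,B\}$.

*Construction.* Lane $k$ first chooses a share $y$ and a certificate $\Psi$. Then, for each position $\tau\in\mathbb F_q$, it chooses one edge. One option carries a private symbol determined by $(k,\tau)$. The others carry the symbols $(\tau,\Psi,z)$, where $z\in\mathbb F_q^{r\times B}$ satisfies

$$z_{kj}=A_j^{k,y}(\tau)\ \text{ for all }j,\qquad \sum_{j}\prod_{k'\in S}z_{k'j}=\Psi_S(\tau)\ \text{ for all }S.$$

The depth is $q$. The numbers of certificates and of tables $z$ are both $2^{O(\sqrt\nu\log\nu)}$, which gives the size and time bounds.

*If $\varphi$ is satisfiable*, give the lanes the shares of a satisfying assignment. By (4), $\Psi_S=\Phi_S$ defines a certificate. With this certificate, all lanes can read the table $z_{kj}=A_j^{k,y_k}(\tau)$ at every position $\tau$.

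*If $\varphi$ is unsatisfiable*, fix one path per lane, with first choices $(y_k,\Psi^k)$. Fix a $c$-set $S$ and a lane $k\in S$. If all lanes of $S$ read the same symbol at $\tau$, that symbol is not private, and so $\Phi_S(\tau)=\Psi^k_S(\tau)$. By (4) these two polynomials differ. This therefore happens at fewer than $cB$ positions.

Summing over $S$ excludes fewer than $\delta q$ positions. At every other position each symbol is read by at most $c-1$ lanes, so at least $\lceil r/(c-1)\rceil$ symbols are read. Symbols at different positions differ, and the claim follows. ∎

**Theorem V.1.** *Assume SETH. Fix $r$, $\beta\in[1,r)$ and $\epsilon>0$, and let $c=\lceil r/\lfloor\beta\rfloor\rceil$. In settings (A)–(C), no $(\alpha,\beta)$-approximation with $\alpha\le2^{n^{o(1)}}$ runs in time $n^{c-\epsilon}\,\mathrm{poly}(T,b)$. In setting (A), none runs in time $m^{c-\epsilon}\,\mathrm{poly}(T,b)$.*

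*Proof.* We may assume $\epsilon<1$. Since $(c-1)\lfloor\beta\rfloor<r$, we have

$$\lceil r/(c-1)\rceil\ge\lfloor\beta\rfloor+1>\beta.$$

Choose constants $\delta>0$ and $\ell\ge r$ so that (2) holds for $\rho=(1-\delta)\lceil r/(c-1)\rceil$.

Given a $w$-CNF formula with $O(\nu)$ clauses, apply Lemma V.1 and then Lemma IV.1. In settings (A) and (B), use the energy factor $2^{\lceil n^\gamma\rceil}$ for a small constant $\gamma>0$. This exceeds $\alpha$ for large $n$. We obtain $n=2^{\nu/c+o(\nu)}$, $T=O(\sqrt\nu)$ and $b=O(n^\gamma)$. In (A), also $m=O(n)$.

We do not write out the gain matrix. Each entry that the algorithm reads is computed from the stored lanes in time $2^{o(\nu)}\mathrm{poly}(b)$. For small enough $\gamma$, the formula is thus decided in time

$$n^{c-\epsilon/2}\,2^{o(\nu)}=2^{(1-\epsilon/(2c))\nu+o(\nu)}.$$

Sparsification with $\eta=\epsilon/(4c)$ then solves $w$-SAT in time $2^{(1-\epsilon/(4c))\nu+o(\nu)}$ for every $w$. This contradicts SETH. ∎

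### B. A Matching Upper Bound

The upper bound in [1] serves the flows one at a time. We serve them in groups.

**Theorem V.2.** *For $1\le\beta<r$ and $c=\lceil r/\lfloor\beta\rfloor\rceil$, MCUE has a $(1,\beta)$-approximation that runs in time $m^c\,\mathrm{poly}(r,T,b)$. For every fixed $\epsilon>0$, it has a polynomial-time $(1,\lceil\epsilon r\rceil)$-approximation.*

*Proof.* Split the flows into $\lfloor\beta\rfloor$ groups of at most $c$ flows. Solve each group exactly with deadline $T$ by Theorem III.2, and run the resulting schedules one after another. This uses at most $\beta T$ slots. The time bound holds because $n^2\le m^c$.

Restricting an optimal schedule to one group only removes interference, so the restriction is a schedule for that group. The energies of these restrictions sum to OPT. Hence the optima of the groups sum to at most OPT.

For the second statement, use $\lceil\epsilon r\rceil$ groups of at most $\lceil1/\epsilon\rceil$ flows. ∎

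For example, with $100$ flows the exponent is $2$ at stretch $50$ and $3$ at stretch $49.9$. Any stretch below $2$ has exponent $100$, the same as exact solution.

Theorem V.2 also explains why Theorem IV.1 assumes more than P ≠ NP. Stretch $\lceil r/\log r\rceil$ is attainable in quasi-polynomial time, so it is not NP-hard unless all of NP has quasi-polynomial algorithms.

## VI. Reciprocal Channels with Unlimited Energy

In this section gains are reciprocal and lie in $\{0,1\}$, and $\theta\ge1$ is fixed. A message may now travel over links that were meant to cause interference, so the reductions must account for such routes.

Consider two hops in the same slot of a path schedule. By (1):

> $(\ast)$ If the sender of the first hop has gain $1$ to the receiver of the second, then the second hop has strictly greater power. In particular, this cannot hold in both directions.

Both reductions below run the assumed algorithm up to its time bound and check the schedule that it returns.

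**Theorem VI.1.** *For such channels and any $\epsilon>0$, there is no polynomial-time $(\infty,n^{1-\epsilon})$-approximation unless P = NP.*

*Proof.* For every $\gamma>0$, it is NP-hard to distinguish $\nu$-vertex graphs of chromatic number at most $\nu^\gamma$ from those of independence number at most $\nu^\gamma$ [4], [5]. Assume $\epsilon<1$, and put $\gamma=\epsilon/4$ and $j=\lceil3/\gamma\rceil$. We use a graph product, as Chalermsook, Laekhanukit and Nanongkai do for induced matchings [17].

Create a flow $(s_x,d_x)$ for each $j$-tuple $x$ of vertices, so that $r=\nu^j$ and $n=2r$. Give $s_x$ and $d_y$ gain $1$ if $x=y$, or if $x_i$ and $y_i$ are adjacent for some $i$. All other gains are zero. Let $T=\lfloor\nu^\gamma\rfloor^j\le r^\gamma$.

In the first case, color the tuples coordinatewise. Each color class can transmit directly in one slot, so the instance is feasible.

In the second case, consider the first hops $s_x\to d_y$ that share one slot of a path schedule. By $(\ast)$, those with $x=y$ project to an independent set in each coordinate. There are at most $r^\gamma$ of them. Assign to each other first hop a triple $(i,x_i,y_i)$ with $x_i$ adjacent to $y_i$. By $(\ast)$, no two receive the same triple. There are thus at most $j\nu^2\le r^\gamma$ of these, for $\nu\ge j$.

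Every schedule therefore has at least $r^{1-\gamma}/2$ slots. For large $\nu$ this exceeds $2r^{1-3\gamma}\ge n^{1-\epsilon}T$. ∎

Gap-ETH, in the form used in [8], states that for some $\eta>0$ no randomized $O(2^{\eta\nu})$-time algorithm distinguishes satisfiable 3-CNF formulas with $O(\nu)$ clauses from those that are not $(1-\eta)$-satisfiable.

**Theorem VI.2.** *Assume Gap-ETH. For such channels and any $\beta(r)=o(r)$, there is no $(\infty,\beta(r))$-approximation that runs in time $F(r)|I|^{O(1)}$.*

*Proof.* By [8, Theorem 5.12], Gap-ETH gives constants $\delta,c_0>0$ with the following property. For all fixed $r\ge c\ge c_0$, no $O(\nu^{\delta\sqrt c})$-time algorithm distinguishes $\nu$-vertex graphs with an $r$-clique from those with no $K_{c,c}$ subgraph.

Create nodes $s_k,d_k$ for each $k\le r$, and nodes $u_{k,x},v_{k,x}$ for each $k$ and each vertex $x$. Give gain $1$ to the pairs $s_ku_{k,x}$ and $v_{k,x}d_k$. Also give gain $1$ to $u_{k,x}v_{k',y}$ whenever $x$ and $y$ are equal or non-adjacent. All other gains are zero, and $T=3$.

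If $x_1,\dots,x_r$ is a clique, the paths $s_k,u_{k,x_k},v_{k,x_k},d_k$ can run simultaneously without interference.

Suppose instead that there is no $K_{c,c}$. In a path schedule, every flow makes a hop from a $u$-node to a $v$-node. Consider such hops within one slot. By $(\ast)$, their senders correspond to distinct vertices, and so do their receivers. If there were $2c$ of them, the senders of the $c$ strongest would have zero gain to the receivers of the other $c$, again by $(\ast)$. This would give a $K_{c,c}$. So every schedule has more than $r/(2c)$ slots.

The resulting test takes time $O_r(\nu^a)$, with $a$ independent of $r$. Choose $c\ge c_0$ with $\delta\sqrt c\ge a$, and then $r\ge c$ with $3\beta(r)<r/(2c)$. This contradicts the quoted theorem. ∎

## VII. Conclusion

We proved that, unless FPT = W[1], polynomial-time algorithms for MCUE can achieve stretch $\lceil\epsilon r\rceil$ for every fixed $\epsilon>0$, but no stretch $o(r)$. For general gains, exponentially more energy does not change this. Under SETH, solving equal groups of flows exactly attains the best possible exponent in $m$ for every fixed $r$ and stretch. The algorithm relies on the fact that, without power caps, simple paths are always optimal.

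Three questions remain. Measured in $n$, the exponent is located only between $c$ and $2c$. For reciprocal gains with a fixed threshold $\theta\ge1$ and $\alpha>1$, our linear lower bound needs Gap-ETH. Finally, our hard instances use arbitrary gains, and we make no hardness claim for gains determined by distances in the plane.
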